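# When Does a Swap Cost Twice? Asymptotically Optimal Displacement under Temporal Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local differential privacy in the temporal setting (TLDP) hides the exchange of two values at most $k$ timestamps apart. Since an exchange moves two values, the usual calibration gives each of them half of the budget $\epsilon$. We determine how much of this factor of two is necessary. Consider pure $\epsilon$-TLDP mechanisms that release a rearrangement of $n$ values, taken from a domain of size at least $n$. Let $W^*$ be the smallest bound on the displacement of all values that can be met with probability $1-\beta\ge 1/2$, and let $L=\ln(n/\beta)$. For fixed $\epsilon$ and $n/(kL)\to\infty$, we prove**

$$W^*=(1+o(1))\,\frac{k}{\epsilon}\,\inf_{r\in\{1,2,\dots\}}\Big[\Big(1+\frac1r\Big)L+(r-1)\ln k\Big].$$

**To first order, the whole factor of two is thus needed when $n/\beta\le k^2$, and none of it when $k=(n/\beta)^{o(1)}$. In between there are infinitely many phase transitions, at $n/\beta=k^2,k^6,k^{12},k^{20},\dots$. A new mechanism attains the bound. The lower bound also covers offline and data-dependent mechanisms.**

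***Index Terms*—Local differential privacy; time series data; random permutations; lower bounds**

## I. Introduction

When the values of a time series must be published exactly, privacy can only come from changing their order. Ye et al. [1] formalized this idea as TLDP, in which two series are neighbors if they differ by one swap within a window of length $k$. Their Threshold mechanism and the later StaSwitch mechanism [2] are designed to release every value exactly once. For such a *lossless* release, the remaining cost is how far the values move.

One step recurs throughout [1]. A swap affects two values, so the probabilities that govern a single value are allowed a ratio of only $e^{\epsilon/2}$. For displacement, this halving is expensive. Group privacy forces some value to move about $\Lambda=kL/\epsilon$ timestamps, whereas Laplace noise with a halved budget moves timestamps by about $2\Lambda$. We ask whether a swap really has to be paid for twice.

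The answer depends on the exponent $\kappa=\ln k/L$, which compares the window with the length of the series. For fixed $\epsilon$ and $n\gg kL$, the optimal displacement is $(c(\kappa)+o(1))\Lambda$, where

$$c(\kappa)=\inf_{r\in\{1,2,\dots\}}\Big(1+\frac1r+(r-1)\kappa\Big).\tag{1}$$

The following examples take $\beta=1/2$.

Example I: (*Long Window*) If $k\ge\sqrt n$, the constant is $2$. No correlation between the values can recover any of the halved budget.

Example II: (*Intermediate Window*) If $k=n^{1/6}$, the constant is $5/3$. If $k=n^{1/12}$, it is $3/2$.

Example III: (*Short Window*) If $k=n^{o(1)}$, the constant is $1$. The second value in a swap is protected at no first-order cost.

Our contributions are as follows.

- We design the Toll-Gate mechanism, which attains $c(\kappa)$ under pure TLDP. It combines a periodic schedule of one-directional penalties with secret barriers shared by all values.
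- We prove a matching lower bound for all lossless mechanisms on a domain of size at least $n$. The proof extracts such a schedule from an arbitrary mechanism.
- For a series of known length, we derive an online version with a hard delay bound under approximate TLDP.

Section II states the problem and the main theorem, and Section III gives two baselines. Section IV presents the mechanism and Section V the lower bound. Section VI discusses related work, and Section VII concludes.

## II. Preliminaries and Problem Definition

### A. Preliminary: TLDP

We consider finite series $S=(S_1,\dots,S_n)$ and write $[n]=\{1,\dots,n\}$. A transposition $\tau=(i\ j)$ is *local* if $|i-j|\le k$. The series $S$ and $S\circ\tau$ are then *neighbors*.

*Definition 2.1:* (**TLDP** [1], [2]) A mechanism $\mathcal A$ satisfies $(\epsilon,\delta)$-TLDP if

$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$$

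for all neighbors $S,S'$ and all sets $E$ of outputs. When $\delta=0$, it satisfies $\epsilon$-TLDP.

### B. Problem Definition

A mechanism is *lossless* if its output $R$ always satisfies $R_{\pi(i)}=S_i$ for some permutation $\pi$ of $[n]$. It may read the whole series first, and $\pi$ may depend on the values. We assume that the value domain has at least $n$ elements. Only the lower bound uses this assumption.

*Definition 2.2:* (**Optimal Displacement**) $W^*(n,k,\epsilon,\beta)$ is the least integer $W$ for which some lossless $\epsilon$-TLDP mechanism satisfies, on every input,

$$\Pr\big[\max_i|\pi(i)-i|\le W\big]\ge1-\beta.$$

A failure probability cannot be avoided. Local swaps connect all orderings of the input, so an output that is possible for one ordering is possible for all of them. Hence a lossless $\epsilon$-TLDP mechanism uses every permutation with positive probability on distinct values. In particular, the guarantee given in [1] for the bounded-delay Threshold mechanism should be read as a bound on ratios of dispatching probabilities, rather than as Definition 2.1 with $\delta=0$.

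### C. Main Result

Throughout, $L=\ln(n/\beta)$, $\kappa=\ln k/L$ and $\Lambda=kL/\epsilon$.

*Theorem 2.3:* Fix $\epsilon>0$. Along any sequence of parameters $(n,k,\beta)$ with $k\ge1$, $0<\beta\le1/2$ and $n/(kL)\to\infty$,

$$W^*(n,k,\epsilon,\beta)=(c(\kappa)+o(1))\,\Lambda.$$

The hypothesis implies $L\to\infty$ and, eventually, $\kappa\in[0,1]$. Consecutive terms in (1) differ by $\kappa-\frac1{r(r+1)}$. The $r$-th term is therefore optimal for $\frac1{r(r+1)}\le\kappa\le\frac1{r(r-1)}$, which gives the transitions. Taking $r=\lceil\kappa^{-1/2}\rceil$ shows $1\le c(\kappa)\le1+2\sqrt\kappa$ for $\kappa>0$. Since $c(0)=1$, the function $c$ is continuous on $[0,1]$.

## III. Baseline Approach

### A. Laplace Timestamps

Add independent Laplace noise [3] of scale $2k/\epsilon$ to each timestamp, and sort. A local swap changes two timestamps by at most $k$ each, so this satisfies $\epsilon$-TLDP. The union bound keeps all the noise below $2\Lambda$ with probability at least $1-\beta$.

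### B. Mallows Permutation

Draw $\pi$ with probability proportional to $q^{\mathrm{inv}(\pi)}$, where $\mathrm{inv}$ counts inversions. This distribution is used for private shuffling in [4]. A local swap changes $\mathrm{inv}$ by at most $2k-1$, so $q=e^{-\epsilon/(2k-1)}$ gives $\epsilon$-TLDP. By [5, Theorem 1.1], $\Pr[|\pi(i)-i|\ge t]\le2q^t$ for all $i$ and all integers $t\ge1$. Hence $W^*\le(2-1/k+o(1))\Lambda$.

### C. Comparison

Table I compares this guarantee with the optimum.

**TABLE I. Leading constant of the displacement, in units of $\Lambda$**

| $\kappa$ | $\ge1/2$ | $1/3$ | $1/6$ | $1/12$ | $1/20$ | $\to0$ |
|---|---|---|---|---|---|---|
| Mallows guarantee | $2$ | $2$ | $2$ | $2$ | $2$ | $2-1/k$ |
| Optimum $c(\kappa)$ | $2$ | $11/6$ | $5/3$ | $3/2$ | $7/5$ | $1$ |

## IV. Toll-Gate Mechanism

### A. Motivation

Cut the series into blocks of length $k$, and let each value travel from its own block to a random one. A swap then involves at most one boundary between blocks.

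Suppose that a boundary penalizes crossings in one direction only. Its penalty can be the full $\epsilon$, because the two effects of a swap never add up. We call such a boundary a *toll*. With tolls alone, each direction pays at half of the boundaries, and the factor of two returns.

A *gate* is a boundary that is secretly open with probability about $e^{-\epsilon}$. It penalizes both directions, yet its cost enters the likelihood only once, however many values cross it. However, a gate may only control trips that are rare even among the $k$ values of a block. Otherwise its state would be visible in the output. We therefore apply gates only to trips that also pay about $\ln k$ in tolls.

### B. Perturbation Protocol

The parameters are reals $\epsilon_0,\eta>0$ and integers $a\ge1$, $m\ge0$. Timestamp $i$ lies in block $b(i)=\lceil i/k\rceil$, and boundary $t$ separates blocks $t$ and $t+1$. In increasing order, label the boundaries periodically with $a$ *forward tolls*, then $a$ *backward tolls*, then $m$ *gates*.

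The *trip* from block $b$ to block $y$ crosses the $|y-b|$ boundaries between them in order. It is forward if $y>b$ and backward if $y<b$. Among these boundaries:

- A toll is *due* if its direction is that of the trip. Let $T(b,y)$ be the number of due tolls.
- A gate is *binding* if the trip crosses at least $a$ due tolls after it. Let $G(b,y)$ be the set of binding gates.

Define $\omega(b,y)=\exp(-\epsilon_0T(b,y)-\eta|y-b|)$.

**Algorithm 1** Toll-Gate mechanism

1. Open each gate independently with probability $e^{-\epsilon_0}$. Keep the set $O$ of open gates secret.
2. Given $O$, draw a block $Y_i$ for each $i$ independently, with
$$\Pr[Y_i=y\mid O]=\frac{\omega(b(i),y)\,\mathbf 1[G(b(i),y)\subseteq O]}{Z_i(O)},$$
where $Z_i(O)$ is the normalizing constant.
3. Release the values in increasing order of $Y_i$, breaking ties uniformly at random.

The empty trip has weight $1$, so $Z_i(O)\ge1$. For each $d$, at most $d$ trips of length $d$ cross a given boundary in a given direction. Since $\sum_{d\ge1}de^{-\eta d}\le\eta^{-2}$, for every boundary $t$ and either direction,

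$$\sum_{(i,y):\ b(i)\to y\text{ crosses }t\text{ in that direction}}e^{-\eta|y-b(i)|}\ \le\ k/\eta^2.\tag{2}$$

### C. Privacy Analysis

*Theorem 4.1:* If $m=0$ or $e^{-\epsilon_0a}\le\eta^3/(2k)$, then Algorithm 1 satisfies $(\epsilon_0+3\eta)$-TLDP.

*Proof.* Step 3 has the same output law on $(S,\mathbf y)$ as on $(S\circ\tau,\mathbf y\circ\tau)$. It therefore suffices to compare $\Pr[Y=\mathbf y]$ with $\Pr[Y=\mathbf y\circ\tau]$ for a local $\tau=(i\ j)$. Put $F(O)=\prod_lZ_l(O)^{-1}$ and $\Phi(V)=\mathbb E[\mathbf 1[V\subseteq O]F(O)]$. Then

$$\Pr[Y=\mathbf y]=\prod_l\omega(b(l),y_l)\cdot\Phi\Big(\bigcup_lG(b(l),y_l)\Big).\tag{3}$$

If $b(i)=b(j)$, the two probabilities are equal. Otherwise, let $b(i)=t$ and $b(j)=t+1$. For any $y$, one of the trips $t\to y$ and $t+1\to y$ is the other with boundary $t$ added at its start. Every other boundary has the same status in both trips. Consequently

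$$\varphi(y):=\ln\frac{\omega(t,y)}{\omega(t+1,y)}=\begin{cases}-\eta-\epsilon_0\mathbf 1[t\text{ is a forward toll}],&y>t,\\ \ \ \,\eta+\epsilon_0\mathbf 1[t\text{ is a backward toll}],&y\le t.\end{cases}$$

The swap changes the logarithm of the product in (3) by $|\varphi(y_i)-\varphi(y_j)|$. It changes the union in (3) at most in the element $t$.

If $t$ is a toll, the union is unchanged and the privacy loss is at most $\epsilon_0+2\eta$.

If $t$ is a gate, the product contributes at most $2\eta$. It remains to compare $\Phi(V)$ with $\Phi(V\cup\{t\})$ for $t\notin V$. A trip for which $t$ is binding has $T\ge a$. Using $Z_l\ge1$ and (2), we get for $t\notin O$

$$0\le\ln\frac{F(O)}{F(O\cup\{t\})}\le\sum_l\big(Z_l(O\cup\{t\})-Z_l(O)\big)\le\frac{2k}{\eta^2}e^{-\epsilon_0a}\le\eta.$$

Conditioning on all gates other than $t$ now gives

$$e^{-\epsilon_0-\eta}\,\Phi(V)\le\Phi(V\cup\{t\})\le\Phi(V).$$

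The total loss is at most $\epsilon_0+3\eta$. ∎

### D. Cost Analysis

Call a boundary *charged* on a trip if it is a due toll or a binding gate. Fix an integer $r\ge1$ and put $w=r(2a+m)+m$.

*Lemma 4.2:* Every trip of length at least $w$ has at least $r(a+m)$ charged boundaries.

*Proof.* The status of a boundary depends only on the direction and on the rest of the trip, so we keep only the last $w$ boundaries. In either direction, the trip meets runs in the cyclic order: $a$ due tolls, $a$ other tolls, $m$ gates. The first $r(2a+m)$ boundaries include exactly $ra$ tolls that are not due. Since $w-ra-m=r(a+m)$, it suffices to show that at most $m$ further boundaries are uncharged.

A gate followed by a complete run of due tolls is binding. So any non-binding gates lie in the last run of gates met. If there are none, or if the trip's last boundary is in that run, all further uncharged boundaries are among the last $m$.

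Otherwise, the trip stops within the following run of due tolls. Its last $m$ boundaries are then gates or due tolls, so the only further uncharged boundaries are the at most $m$ gates of that run. ∎

*Theorem 4.3:* For every integer $x\ge1$, Algorithm 1 has $\max_i|\pi(i)-i|\le kw+x$, except with probability at most

$$\frac{2n}{\eta}\,e^{-\epsilon_0r(a+m)}+2n\Big(\frac{ek}{\eta^2x}\Big)^x.\tag{4}$$

*Proof.* Since $Z_i\ge1$, we have $\Pr[Y_i=y]\le\omega(b(i),y)\,e^{-\epsilon_0|G(b(i),y)|}$. By Lemma 4.2 and $\sum_{d\ge1}e^{-\eta d}\le1/\eta$, the first term of (4) bounds the probability that some trip has length at least $w$.

Given $O$, the number of trips crossing a fixed boundary in a fixed direction is a sum of independent indicators. Its mean is at most $k/\eta^2$ by (2). It is therefore at least $x$ with probability at most $(k/\eta^2)^x/x!$. The second term of (4) bounds the probability that this happens for some boundary and direction.

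Suppose that neither event occurs, and let $Y_i=y$. At most $ky+x$ values have $Y_j\le y$, and at least $k(y-1)-x$ have $Y_j<y$. Hence $k(y-1)-x<\pi(i)\le ky+x$. Also $k(b(i)-1)<i\le kb(i)$ and $|y-b(i)|\le w-1$. The claim follows. ∎

### E. Cost Minimization

*Proof of the upper bound in Theorem 2.3.* For large $L$, set

$$\eta=L^{-1/4},\qquad\epsilon_0=\epsilon-3\eta,\qquad x=\Big\lceil\frac{4kL}{\ln L}\Big\rceil,$$

$$a_0=\Big\lceil\frac{\ln(2k/\eta^3)}{\epsilon_0}\Big\rceil,\qquad\ell=\Big\lceil\frac{\ln(4n/(\beta\eta))}{\epsilon_0}\Big\rceil.$$

For a fixed $r$, take $a=\min\{a_0,\lceil\ell/r\rceil\}$ and $m=\lceil\ell/r\rceil-a$. Either $a=a_0$ or $m=0$, so Theorem 4.1 gives $\epsilon$-TLDP.

The first term of (4) is at most $\beta/2$. For large $L$ we have $ek/(\eta^2x)\le L^{-1/3}$, so the second term is at most $2ne^{-4L/3}\le\beta/2$. Moreover $x=o(\Lambda)$, and

$$w=(r+1)(a+m)+(r-1)a\le\Big(1+\frac1r+(r-1)\kappa+o(1)\Big)\frac L\epsilon.$$

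Restricting (1) to $r\le r_0$ increases it by at most $1/r_0$. Choose the best $r\le r_0$ and then let $r_0\to\infty$. ∎

The mechanism chooses $\pi$ without looking at the values. It can therefore be run online when $n$ is known.

*Corollary 4.4:* Under the hypotheses of Theorem 2.3, there is an online lossless mechanism that satisfies $(\epsilon,(1+e^\epsilon)\beta)$-TLDP and never delays a value by more than $(2c(\kappa)+o(1))\Lambda$.

*Proof.* Let $W=kw+x$. Draw $\pi$ in advance, and replace it by the identity if its displacement exceeds $W$. Release $S_i$ at time $\pi(i)+W$. Every delay lies in $[0,2W]$. On each input, the replacement changes the output law by at most $\beta$ in total variation. ∎

## V. Lower Bound

We first bound the performance of any schedule of tolls and gates, including aperiodic and fractional ones. We then show that every mechanism gives rise to such a schedule.

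### A. A Scheduling Inequality

*Lemma 5.1:* Let $0<\kappa\le1$ and $\lambda>0$. Let $A_+,A_-,A_0$ be nonnegative measures on $\mathbb R$ whose sum is Lebesgue measure. Suppose that every interval $I$ of length $\lambda$ satisfies

$$A_+(I)+A_0(I\setminus J)\ge1\quad\text{for each final segment }J\text{ of }I\text{ with }A_+(J)<\kappa,\tag{5}$$

$$A_-(I)+A_0(I\setminus J)\ge1\quad\text{for each initial segment }J\text{ of }I\text{ with }A_-(J)<\kappa.\tag{6}$$

Then $\lambda\ge c(\kappa)$.

*Proof.* Every interval $I$ of length $\lambda$ has $A_\pm(I)\ge\kappa$. Otherwise, taking $J=I$ would give $A_\pm(I)\ge1\ge\kappa$. Thus every interval $J$ with $A_\pm(J)<\kappa$ is shorter than $\lambda$, and

$$M_\pm=\sup\{A_0(J):J\text{ an interval with }A_\pm(J)<\kappa\}$$

is finite.

Take any $I$ of length $\lambda$, and let $\xi=A_-(I)$ and $r=\lfloor\xi/\kappa\rfloor\ge1$. Cut $I$ into $r+1$ intervals of equal $A_-$-measure, which is less than $\kappa$. Applying (6) to the first piece gives $1\le\xi+rM_-$. Hence

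$$A_-(I)+M_-\ \ge\ \frac1r+\frac{r-1}{r}\,\xi\ \ge\ \frac1r+(r-1)\kappa\ \ge\ c(\kappa)-1.\tag{7}$$

Now take any interval $J$ with $A_+(J)<\kappa$, and let $I$ have $J$ as a final segment. By (5) and (7),

$$\lambda=A_+(I)+A_0(I\setminus J)+A_0(J)+A_-(I)\ \ge\ c(\kappa)+A_0(J)-M_-.$$

So $\lambda\ge c(\kappa)+M_+-M_-$. By symmetry, $\lambda\ge c(\kappa)+M_--M_+$. Adding the two inequalities proves the lemma. ∎

### B. Reduction to Nearly Deterministic Counts

Write $W=W^*$. By the upper bound, we may pass to a subsequence on which $W/\Lambda\to\lambda\le2$ and $\ln k/L$ converges. In the rest of this section, $\kappa$ denotes that limit. Since $c$ is continuous, it suffices to prove $\lambda\ge c(\kappa)$. Implicit constants may depend on $\epsilon$.

Call a law $\nu$ on permutations *$\epsilon'$-smooth* if $\nu(\pi\tau)\le e^{\epsilon'}\nu(\pi)$ for all $\pi$ and all local $\tau$. Call $i$ *stray* if $|\pi(i)-i|>W$, and let $B(\pi)$ be the number of stray timestamps.

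Choose $H\to\infty$ with $H\le L$ and $H\Lambda=o(n)$. A *segment* is a set $\{o-N/2+1,\dots,o+N/2\}\subseteq[n]$, where $N=2\lceil H\Lambda\rceil$. Put $h=\lceil k/L\rceil$ and $g=k-h+1$. For large $L$ we have $h\le g$, and $g=(1-o(1))k$.

The *cells* of a segment are those sets

$$C_b=\{o+bg+1,\dots,o+bg+h\},\qquad b\in\mathbb Z,$$

that lie inside it. There are $Q=O(L^2)$ cells, and any two timestamps in consecutive cells are at distance at most $k$. For cell indices $b$ and $d$, define

$$\theta_d=o+dg,\qquad p_{b,d}=\#\{i\in C_b:\pi(i)>\theta_d\},\qquad q_{b,d}=h-p_{b,d}.$$

*Lemma 5.2:* There are a segment and an $\epsilon'$-smooth law $\nu$, with $\epsilon'=\epsilon+4/L$, under which the following hold.

1. $\mathbb EB\le2L$.
2. The expected number of stray timestamps in the segment is at most $8NLe^{-L}$.
3. Any two of the counts $p_{b,d},q_{b,d}$, say $X$ and $X'$, satisfy
$$|\mathbb E[XX']-\mathbb EX\,\mathbb EX'|\le2QL^3\,\mathbb EX'+8h^2Q^2e^{-L^2}.$$

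*Proof.* Run an optimal mechanism $\mathcal A$ on a uniformly random ordering of $n$ fixed distinct values. The permutation that it applies has law

$$\mu(\pi)=\frac1{n!}\sum_R\Pr[\mathcal A(R\circ\pi)=R],$$

where $R$ ranges over the orderings. This law is $\epsilon$-smooth, and $\mu(B>0)\le\beta$.

Let $\mu_1(\pi)\propto\mu(\pi)e^{-B(\pi)/L}$. A transposition changes $B$ by at most $2$, so $\mu_1$ is $(\epsilon+2/L)$-smooth. The normalizing constant is at least $1/2$, and $Be^{-B/L}\le L/e$. Hence $\mathbb E_{\mu_1}B\le\beta L$. Among $\lfloor n/N\rfloor$ disjoint segments, choose one whose expected number of stray timestamps is at most $2\beta LN/n=2NLe^{-L}$.

Now draw $\pi\sim\mu_1$ and observe the vector $z$ obtained by adding independent Laplace noise of scale $QL$ to each of the $Q^2$ counts $p_{b,d}$. The posterior law is

$$\nu_z(\pi)\propto\mu_1(\pi)\exp\big(-\|z-p(\pi)\|_1/(QL)\big).$$

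A transposition changes $p$ by at most $2Q$ in $\ell_1$-norm, so every $\nu_z$ is $\epsilon'$-smooth.

Let $\Delta=QL^3$. The probability that some noise term exceeds $\Delta$ in absolute value is at most $Q^2e^{-L^2}$. Averaging posterior expectations over $z$ gives prior expectations. Three applications of Markov's inequality, each with failure probability at most $1/4$, therefore yield a $z$ for which $\nu=\nu_z$ satisfies items 1 and 2, and

$$\nu(\|z-p\|_\infty>\Delta)\le\zeta:=4Q^2e^{-L^2}.$$

Outside this event, $|X-\mathbb EX|\le2\Delta+h\zeta$. Since all counts lie in $[0,h]$,

$$|\mathbb E[(X-\mathbb EX)X']|\le(2\Delta+h\zeta)\,\mathbb EX'+h^2\zeta,$$

which implies item 3. ∎

### C. Tail Exponents

With expectations under $\nu$, define the nonnegative quantities

$$u_d(b)=-\frac1L\ln\frac{\mathbb Ep_{b,d}}h,\qquad v_d(b)=-\frac1L\ln\frac{\mathbb Eq_{b,d}}h.$$

The estimates below are uniform over $|b|,|d|,|d'|\le CL$ for any constant $C$. These cells exist for large $n$ because $H\to\infty$.

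*Lemma 5.3:*

1. Both $u_d$ and $v_d$ change by at most $\epsilon'/L$ from $b$ to $b+1$, and both are $O(1)$.
2. If $b\le d-W/g-1$, then $u_d(b)\ge1-o(1)$. If $b\ge d+W/g$, then $v_d(b)\ge1-o(1)$.
3. If $\kappa>0$, then $u_d(b)=o(1)$ for some $b\in[d-W/g-1,d]$, and $v_d(b)=o(1)$ for some $b\in[d,d+W/g]$.
4. Fix $\gamma>0$. If $\min\{u_d(b),v_{d'}(b)\}\le\kappa-\gamma$, then $v_{d'}-u_d$ increases by at most $(\epsilon+o(1))/L$ from $b$ to $b+1$.

*Proof.* In the ranges of item 2, every timestamp counted by $p_{b,d}$, respectively $q_{b,d}$, is stray. Since $N/h=O(L^3)$, item 2 follows from Lemma 5.2(2).

For $|i-j|\le k$, smoothness gives

$$\nu(\pi(i)>\theta)\le e^{\epsilon'}\nu(\pi(j)>\theta),\tag{8}$$

and the same holds for the complementary events. This bounds the increments in item 1. By item 2 and $p+q=h$, each of $u_d,v_d$ is $o(1)$ at some cell within $O(L)$ of $d$. Both are therefore $O(1)$.

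For item 3, write $\theta=\theta_d$. Because $\pi$ is a bijection,

$$X:=\#\{i\le\theta:\pi(i)>\theta\}=\#\{i>\theta:\pi(i)\le\theta\}.$$

Thus $2X\ge p_{d-1,d}+q_{d,d}$, and (8) gives $\mathbb EX\ge e^{-\epsilon'}h/2$. Stray timestamps contribute at most $2L$ to this expectation, and $2L=o(h)$ since $\kappa>0$. Hence some $i\in(\theta-W,\theta]$ has

$$\nu(\pi(i)>\theta)=\Omega(h/W)=\Omega(L^{-2}).$$

Choose $b$ with $o+bg<i\le o+(b+1)g$. Every timestamp of $C_b$ is within $k$ of $i$, so (8) gives $u_d(b)=o(1)$. The second expression for $X$ gives the claim about $v_d$ in the same way.

For item 4, let $i\in C_b$ and $j\in C_{b+1}$. Smoothness gives

$$\nu\big(\pi(j)>\theta_d,\ \pi(i)\le\theta_{d'}\big)\le e^{\epsilon'}\nu\big(\pi(i)>\theta_d,\ \pi(j)\le\theta_{d'}\big).$$

Summing over $i$ and $j$,

$$\mathbb E[p_{b+1,d}\,q_{b,d'}]\le e^{\epsilon'}\,\mathbb E[p_{b,d}\,q_{b+1,d'}].\tag{9}$$

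We have $h=e^{(\kappa+o(1))L}$. By the hypothesis and item 1, each product in (9) has one factor with mean at least $e^{\gamma L/2}$. The other factor has mean at least $e^{-O(L)}$. By Lemma 5.2(3), each expectation in (9) is therefore $1+o(1)$ times the product of the two means. Taking logarithms proves item 4. ∎

### D. Proof of the Lower Bound in Theorem 2.3

Since $p_{0,0}+q_{0,0}=h$, one of $u_0(0),v_0(0)$ is at most $(\ln2)/L$. Items 1 and 2 of Lemma 5.3 then give $(W/g+2)\epsilon'/L\ge1-o(1)$, that is, $\lambda\ge1$. This settles the case $\kappa=0$. Assume from now on that $\kappa>0$.

For rational $y$, put $d=\lfloor yL/\epsilon\rfloor$ and consider the functions $s\mapsto u_d(sL/\epsilon)$ and $s\mapsto v_d(sL/\epsilon)$, interpolated linearly. By Lemma 5.3(1), the Arzelà–Ascoli theorem and a diagonal argument, they converge locally uniformly along a common subsequence. The limits $U_y,V_y:\mathbb R\to[0,\infty)$ are $1$-Lipschitz.

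Since $W/g=(\lambda+o(1))L/\epsilon$, items 2–4 of Lemma 5.3 become:

- (a) $U_y(y-\lambda)\ge1$ and $V_y(y+\lambda)\ge1$.
- (b) $U_y$ has a zero in $[y-\lambda,y]$, and $V_y$ has a zero in $[y,y+\lambda]$.
- (c) For all rational $y,z$, we have $V_z'(s)-U_y'(s)\le1$ at almost every $s$ with $\min\{U_y(s),V_z(s)\}<\kappa$.

For almost every $s$, define

$$\alpha_+(s)=\sup\big(\{0\}\cup\{-U_y'(s):U_y(s)<\kappa\}\big),$$

$$\alpha_-(s)=\sup\big(\{0\}\cup\{V_z'(s):V_z(s)<\kappa\}\big).$$

These functions are measurable and take values in $[0,1]$. By (c) and the Lipschitz bound, $-U_y'\le1-\alpha_-$ and $V_z'\le1-\alpha_+$ almost everywhere, for all $y$ and $z$. In particular, $\alpha_++\alpha_-\le1$. Put $\alpha_0=1-\alpha_+-\alpha_-$, and let $A_+,A_-,A_0$ be the measures with these three densities. Then, almost everywhere,

$$-U_y'\le\alpha_++\alpha_0,\qquad\text{and}\qquad-U_y'\le\alpha_+\ \text{ where }U_y<\kappa.\tag{10}$$

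Fix $\lambda'>\lambda$ and an interval $I$ of length $\lambda'$. It contains $[y-\lambda,y]$ for some rational $y$. Let $s_0$ be a zero of $U_y$ in that range. Let $s_1$ be the last point of $[y-\lambda,s_0]$ at which $U_y\ge\kappa$, which exists by (a).

By (10), $A_+([s_1,s_0])\ge\kappa$. So a final segment $J$ of $I$ with $A_+(J)<\kappa$ lies to the right of $s_1$. Integrating (10) gives

$$1\le U_y(y-\lambda)-U_y(s_0)\le A_+([y-\lambda,s_0])+A_0([y-\lambda,s_1])\le A_+(I)+A_0(I\setminus J).$$

This is (5). The reflected argument for $V_y$ gives (6). Lemma 5.1 yields $\lambda'\ge c(\kappa)$ for every $\lambda'>\lambda$, which completes the proof of Theorem 2.3. ∎

## VI. Related Work

**Temporal Perturbation.** TLDP and the halved-budget calibration come from [1]. The follow-up [2] introduces two-way switches and a misalignment cost, and works with $(\epsilon,\delta)$-TLDP. Both papers analyze particular mechanisms. We know of no earlier determination of the optimal leading constant of the displacement for general $k$.

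**Private Permutations.** Meehan et al. [4] calibrate the Mallows model to hide the order within prescribed groups. Xu et al. [6] study Mallows-type and Laplace mechanisms for rankings under a different neighbor relation. The Mallows tail bound used in Section III is due to Bhatnagar and Peled [5], who credit the method to Braverman and Mossel and to Gnedin and Olshanski. Together with the standard group-privacy argument (see, e.g., [7]), these tools already give the order $\Theta(\Lambda)$, with a constant between $1$ and $2-1/k$. Our contribution is to close this gap.

**Techniques.** One-directional tolls use a familiar fact about the exponential mechanism [8]: privacy loss depends on the range of the changes in score, rather than on twice their largest magnitude. Durfee and Rogers [9] develop this fact as bounded-range privacy. Conditioning on side information to remove correlations, as in Lemma 5.2, follows the idea of pinning lemmas [10]. Here the side information is itself private, so the conditioned law remains smooth.

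## VII. Conclusion

For fixed $\epsilon$, $n\gg kL$ and a domain of at least $n$ values, lossless $\epsilon$-TLDP needs $c(\kappa)$ times the displacement that group privacy predicts. This factor equals two exactly when $k\ge\sqrt{n/\beta}$. Below that point it falls to one along infinitely many linear pieces, and the Toll-Gate mechanism attains each of them.

The result is asymptotic. The error terms of the construction decay slowly, and we make no claim about its performance on short series. The lower bound concerns pure TLDP and two-sided displacement. Whether Corollary 4.4 has the best delay constant under approximate TLDP remains open, as does the optimal constant for small value domains.
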